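# Functional Partial Linear Models without Residual Variation

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the functional partial linear model, the slope is estimated by smoothing one curve $T$ out of another curve $X$ and regressing on what is left. Existing theory assumes that every linear feature of $X$ keeps some variance given $T$. We ask what the estimator does when this fails. For Gaussian $T$ and smooth nonparametric components we find its limit and a necessary and sufficient condition for consistency. Suitably truncated, it is consistent whenever the model is identifiable, which can happen even when $T$ determines $X$ completely. The proof rests on an exact bias expansion for the functional Nadaraya–Watson smoother. We also find the limit for finite-dimensional families of curves, and for the simulation design with which the estimator was introduced, where the assumption turns out to fail.

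## 1 Introduction

A standard way to fit a partial linear model, due to Robinson [17] and Speckman [19], is to subtract kernel smooths from the response and the linear covariate, and then regress one residual on the other. Aneiros-Pérez and Vieu [1] allowed the nonparametric covariate $T$ to be a curve, and Lian [12] allowed the linear covariate $X$ to be one as well. Every consistency theorem that we know for these estimators assumes that $S=E\,\mathrm{Cov}(X\mid T)$ is positive definite. The failure of this condition is a form of exact concurvity [5].

For functional data the condition fails easily, because a whole curve carries so much information. If $X$ and $T$ are the two halves of a band-limited signal, then $S=0$. In the simulation design of [12], the first two principal component scores of $X$ can be read off from $T$. In such directions the residual of $X$ consists entirely of smoothing error, and it is not clear that regressing on it estimates anything.

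The closest results concern other estimators on Euclidean domains. Tuo and Wu [21] showed that Kennedy–O'Hagan calibration resolves non-identifiability by minimizing a reproducing kernel norm. In spatial statistics, a covariate that is rough enough relative to the confounder can identify its coefficient. See [10], and see [4, 7] for generalized least squares and differencing estimators. We borrow both ideas: selection by an energy, and identification by roughness.

To use them here we need the exact leading bias of the functional kernel smoother at a random curve. The bias at a fixed curve is studied in [9, 14]. Zhong, Korolev and Thorpe [23] study the limit of a graph Dirichlet energy for Gaussian curves, using Gaussian weights. Our Theorem 1 gives a mean square limit for the smoothing operator itself, with the compactly supported kernels used in functional regression. To our knowledge this expansion and the limits of the slope estimator in Theorems 2–4 are new.

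Section 2 contains the general results, Section 3 treats the design of [12], and Section 4 lists some open problems. All proofs are in the Appendix.

## 2 Functional partial linear models with singular $S$

Let $H=L^2([0,1])$. We observe $n$ independent copies of $(X,T,Y)$, where
$$Y=\langle b,X\rangle+g(T)+\epsilon,\qquad X=h(T)+U. \tag{1}$$
Here $X,T\in H$, the function $g$ is continuous, and $U$ has covariance operator $S$. Everything below also applies to vector-valued $X$.

For a bandwidth $r=r_n$, put $w_{ij}=K(\|T_i-T_j\|/r)/\sum_lK(\|T_i-T_l\|/r)$. For any variable $Z$ write $\tilde Z_i=Z_i-\sum_jw_{ij}Z_j$, and write $\tilde f$ when $Z=f(T)$. Let
$$[Z,Z']_n=n^{-1}\sum_iZ_i\otimes Z_i',\qquad \|Z\|_n^2=n^{-1}\sum_i\|Z_i\|^2 .$$
If $\hat S=[\tilde X,\tilde X]_n$ has eigenpairs $(\hat\lambda_j,\hat\phi_j)$, the estimator of [12] is
$$\hat b=\hat S^+[\tilde X,\tilde Y]_n,\qquad \hat S^+=\sum_{j\le \hat m}\hat\lambda_j^{-1}\hat\phi_j\otimes\hat\phi_j .$$
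We take the truncation level $\hat m$ to be the number of eigenvalues above a threshold $\tau_n$. The population version of the smoother is
$$Wf(t)=E[f(T)K(\|T-t\|/r)]/\kappa(t),\qquad \kappa(t)=EK(\|T-t\|/r).$$
Two assumptions are in force throughout.

**(A)** $T,U,\epsilon$ are independent. $U$ and $\epsilon$ are centered and square integrable, and $E\langle v,U\rangle^4\le C\langle Sv,v\rangle^2$ for all $v$.

**(B)** $K$ is continuous, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, and $r\to0$.

We begin with Gaussian curves.

**(C)** $T$ has a centered Gaussian law $\gamma$. Its covariance $\Gamma$ has an orthonormal eigenbasis $e_j$ with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots>0$, and $\sum_{j>J}\sigma_j^2\le CJ\sigma_J^2$ for all $J$.

This allows both polynomial and exponential decay. Write $t_j=\langle t,e_j\rangle$ and $\xi_j(t)=t_j/\sigma_j$. Call a real or $H$-valued function $f$ on $H$ *smooth* if $Df(t)=u(t)\Gamma$, where the operator-valued map $u$ is bounded and $C^1$ with bounded derivative. An example is $f(t)=F(\Gamma t)$, where $F$ is $C^2$ with bounded first and second derivatives. For smooth $f$ define
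$$\mathcal Lf(t)=\tfrac12\Delta f(t)-u(t)t,\qquad \Delta f=\sum_jD^2f[e_j,e_j].$$

**(D)** $h=\sum_j\xi_jz_j+\eta$, where $\sum_j\|z_j\|^2<\infty$ and $\eta$ is smooth.

**(E)** $P(\|T\|\le r/4)\ge n^{-1/100}$ for large $n$.

Centered jointly Gaussian pairs $(X,T)$ satisfy (D) with $\eta=0$. The linear part of $h$ need not be continuous. Condition (E) is a small ball requirement, which for Brownian motion allows $r\ge C/\sqrt{\log n}$.

The results depend on the nested spaces $\mathcal N_2\subseteq\mathcal N_1\subseteq\ker S$ given by
$$\mathcal N_k=\Big\{v\in\ker S:\ \sum_j\langle v,z_j\rangle^2\sigma_j^{-2k}<\infty\Big\}.$$

**Proposition 1.** *Under (C) and (D), the law of $(X,T,Y)$ determines $b$ and the continuous function $g$ if and only if $\mathcal N_1=\{0\}$. When $\eta=0$, this says that the covariance operator of the concatenated curve $(X,T)$ is injective.*

The size of the smoothing bias is governed by the solution $\theta=\theta(r)$ of $\Lambda(\theta)=r^2$, where
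$$\Lambda(\lambda)=\sum_j\left\{\frac{\sigma_j^2}{1+\lambda\sigma_j^2}+\frac{\sigma_j^2}{(1+\lambda\sigma_j^2)^2}\right\}.$$

**Theorem 1.** *Under (C), $\theta(Wf-f)\to\mathcal Lf$ in $L^2(\gamma)$ for every smooth $f$.*

**Remark 1.** Neither $\theta$ nor $\mathcal L$ depends on $K$, and $1/\theta=o(r^2)$. For Brownian motion $\sigma_j^2=\pi^{-2}(j-\frac12)^{-2}$, so $\Lambda(\lambda)\sim3/(4\sqrt\lambda)$. The bias is then $\frac{16}{9}r^4\mathcal Lf+o(r^4)$.

For $v\in\mathcal N_2$ define
$$Av=-\sum_j\langle v,z_j\rangle\sigma_j^{-2}\xi_j+\langle v,\mathcal L\eta\rangle\in L^2(\gamma),$$
which is $\mathcal L$ applied term by term to $\langle v,h\rangle$. The operator $A$ is closed, so $G=A^*A$ is self-adjoint on $\overline{\mathcal N_2}$. Let $\Pi_\tau$ be its spectral projection for $[0,\tau]$, extended by zero on $\mathcal N_2^\perp$.

**Theorem 2.** *Assume (C)–(E) and let $g$ be smooth. Take $\tau_n=\tau\theta^{-2}$, where $\tau>0$ is not an eigenvalue of $G$. Then*
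$$\|\hat b-(I-\Pi_\tau)b-v_\tau\|\to0\quad\text{in probability},$$
*where $v_\tau$ minimizes $\|\mathcal Lg-Av\|_{L^2(\gamma)}$ over $v\in\mathcal N_2$ with $\Pi_\tau v=0$. The estimator is consistent for all $b$ and all smooth $g$ if and only if $\mathcal N_2=\{0\}$. In particular, it is consistent whenever the model is identifiable.*

The reason is that $\tilde g$ has size $1/\theta$, while $\langle v,\tilde X\rangle$ is of larger order unless $v\in\mathcal N_2$. The bias of the smoother supplies the variation that $U$ does not.

**Remark 2.** Let $Z$ be a centered Gaussian process with covariance $\sin(s-s')/(s-s')$, and put $X(s)=Z(s)$ and $T(s)=Z(1+s)$. The paths are analytic, so $T$ determines $X$ and $S=0$. If $\int_0^2kZ=0$ almost surely, the Fourier transform of $k$ vanishes on $[-1,1]$. It is entire, so $k=0$. Thus $\mathcal N_1=\{0\}$. Condition (C) holds because $\log\sigma_j^2\sim-2j\log j$ [22]. Hence *$\hat b$ is consistent for the whole slope function although $X-E(X\mid T)$ is identically zero.*

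**Remark 3.** If the same curve enters both components, so that $X=T$, the model is not identifiable. Here $G=\Gamma^{-1}$, and for $\tau<\sigma_1^{-2}$ the limit is $b-E[T\,\mathcal Lg(T)]$.

Lipschitz continuity of $g$ would not be enough in Theorem 2.

**Proposition 2.** *For every $T$ satisfying (C), there are an identifiable jointly Gaussian design with scalar $X$, a bounded linear functional $g$, and bandwidths satisfying (E), such that $\hat b\to b+1$ in probability when $\tau_n=\tau\theta^{-2}$.*

We turn to curves that form a finite-dimensional family. Put $D_n=1+\mathrm{tr}\,S(S+\tau_n)^{-1}$.

**(F)** $T$ has a positive $C^1$ density $p$ on a compact $d$-dimensional manifold $M$, possibly with boundary, which is smoothly embedded in $H$ and carries the induced metric. The functions $g$ and $h$ are $C^2$ on $M$, and $nr^d/\log n\to\infty$.

**(G)** $h$ takes values in a finite-dimensional $S$-invariant space $V\supseteq\ker S$. Also $\tau_n\to0$ and $D_n/(n\tau_n)\to0$.

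Now all slopes in $b+\ker S$ fit the data equally well. Put $k=1$ if $M$ has a boundary and $k=2$ otherwise. Define a scale $\delta_n$ and an energy $\mathcal E$ as follows, with $\partial_\nu$ the inward normal derivative.

| Regime | $\delta_n$ | $\mathcal E(f)$ |
|---|---|---|
| $k=1$, $nr^{d+1}\to\infty$ | $r^3$ | $\int_{\partial M}(\partial_\nu f)^2\,p$ |
| $k=2$, $nr^{d+2}\to\infty$ | $r^4$ | $\int_M(\Delta_M f+2\langle\nabla\log p,\nabla f\rangle)^2\,p$ |
| $nr^{d+k}\to0$ | $r^{2-d}/n$ | $\int_M\lVert\nabla f\rVert^2$ |

**Theorem 3.** *Assume (F), (G), one of the three regimes, and $\tau_n=o(\delta_n)$. Suppose that $\mathcal E(\langle v,h\rangle)>0$ for every nonzero $v\in\ker S$. Then $\hat b\to b+v^*$ in probability, where $v^*$ minimizes $\mathcal E(g-\langle v,h\rangle)$ over $\ker S$.*

**Remark 4.** In the first regime the limit depends on $g$ only through its normal derivative at the boundary. In the third it does not depend on the design density. For vector $X$, a suitable $\tau_n$ exists as soon as $n\delta_n\to\infty$, which is automatic if $d\ge3$. The truncation is then inactive with probability tending to one, and $\hat S^{-1}/n\to0$. The usual confidence sets therefore collapse to the point $b+v^*$ although $b$ is not identified.

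## 3 The simulation design revisited

Section 3 of the arXiv version of [12] takes $X=\sum_jj^{-1}x_j\phi_j$. Here $\phi_j$ is the cosine basis and the $x_j$ are independent and uniform on $[-\sqrt3,\sqrt3]$. It also takes
$$T(s)=\sin(\omega s)+(a_1-\pi)s+a_2,\qquad g(t)=\int_0^1|t(s)|(1-\cos\pi s)\,ds,$$
where $a_j=x_j/(2\sqrt3)+1/2$ and $\omega$ is an independent uniform variable on $(0,2\pi)$.

Since $T$ determines $(\omega,a_1,a_2)$, we have $\ker S=\mathrm{span}(\phi_1,\phi_2)$. For every $c$, the pair $\big(b+c\phi_2,\ g-c\sqrt3(a_2-\frac12)\big)$ generates the same data as $(b,g)$. We show below that $a_2$ is a Lipschitz function of $T$. So the model is not identifiable, even among Lipschitz $g$.

Theorem 3 does not apply, because the family of curves degenerates at $\omega=0$. That face turns out to determine the limit. Put
$$q(s)=s^3-\tfrac9{10}s+\tfrac15,\qquad F(x)=\int_0^xq(s)(1-\cos\pi s)\,ds .$$

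**Theorem 4.** *In this design, suppose that $\tau_n=o(r^{7/3})$ and $n\tau_n^{3/2}\to\infty$. Then $\hat b\to b+c_*\phi_2$ in probability, where*
$$c_*=\frac{2\sqrt3\,(10-\pi^2)}{\pi^4}+\frac{10}{\sqrt3}\,E\,F\!\Big(\frac{a_2}{\pi-a_1}\Big)=0.00541\ldots$$

One may take $r=n^{-1/7}$ and $\tau_n=n^{-1/2}$. The nominal value of $\langle b,\phi_2\rangle$ in [12] is $1$. The estimator is therefore inconsistent, but it misses by only half a percent, partly because $\pi^2$ is close to $10$. The tables in [12] use bandwidths that do not shrink, and we make no claim about the tabulated values.

## 4 Conclusion

Positivity of $S$ is necessary neither for identifiability nor for consistency. When the model is not identifiable, the estimator can still converge, so stable estimates are no evidence of identification.

We have not obtained rates of convergence, and the threshold in Theorem 2 depends on the spectrum of $T$. A data-driven threshold and an extension of Theorem 1 to non-Gaussian curves remain open.

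## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. Standard facts about Gaussian measures are taken from [3].

*Proof of Proposition 1.* Suppose two pairs give the same regression function, and let $v$ be the difference of their slopes. Then $\langle v,X\rangle$ is a continuous function of $T$. Hence $v\in\ker S$, and $\sum_j\langle v,z_j\rangle\xi_j=f$ almost everywhere for a continuous $f$.

Let $x$ be a finite combination of the $e_j$. Translation by $x$ preserves $\gamma$-null sets, so $f(t+x)-f(t)=\sum_j\langle v,z_j\rangle x_j/\sigma_j$ for almost every $t$. By continuity and full support, this holds at $t=0$. The right side is thus a continuous linear functional of $x$, which means $v\in\mathcal N_1$. If $v=0$, the nonparametric components agree too.

Conversely, if $v\in\mathcal N_1$, then $\langle v,X\rangle$ is a Lipschitz function of $T$ and can be moved into $g$. For the last assertion, when $\eta=0$ we have $\langle v,X\rangle=\langle a,T\rangle$ exactly when $Sv=0$ and $\langle v,z_j\rangle=\sigma_j\langle a,e_j\rangle$ for all $j$. ∎

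We next collect three lemmas. Let $\hat W=(w_{ij})$ and
$$\beta_n=\|I-\hat W\|^2,\quad c_n=\tfrac1n\|I-\hat W\|_{HS}^2\le2,\quad \bar w=\tfrac1n\sum_iw_{ii},\quad \pi_n=E\min\Big\{1,\frac1{n\kappa(T)}\Big\}.$$
With $\hat P=\hat S^+\hat S$ we have
$$\hat b=\hat Pb+\hat S^+[\tilde X,\tilde g]_n+\hat S^+[\tilde X,\tilde\epsilon]_n. \tag{2}$$

**Lemma 1.** *Let the bounded operators $Q_1,Q_2$ and the Hilbert-valued function $f$ depend only on $T_1,\dots,T_n$, and put $q_l=\mathrm{tr}(Q_lSQ_l^*)$. Conditionally on the $T_i$,*
$$E\|Q_1([\tilde U,\tilde U]_n-c_nS)Q_2^*\|_{HS}^2\le \frac{C\beta_nq_1q_2}n,\qquad E\|[Q_1\tilde U,\tilde f]_n\|_{HS}^2\le\frac{\beta_nq_1\|\tilde f\|_n^2}n.$$
*Conditionally on all covariates, $E\|\hat S^+[\tilde X,\tilde\epsilon]_n\|^2\le C\beta_n\hat m/(n\tau_n)$.*

*Proof.* Let $B=(I-\hat W)^\top(I-\hat W)$, so that $[\tilde U,\tilde U]_n=n^{-1}\sum B_{ij}U_i\otimes U_j$ has mean $c_nS$. After centering, terms belonging to different sets $\{i,j\}$ are orthogonal. By (A), $E\|Q_lU\|^4\le Cq_l^2$. Also $\sum B_{ij}^2\le\beta_n\,\mathrm{tr}B\le2n\beta_n$. This proves the first bound.

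For the second, move $I-\hat W$ from $U$ to the other factor and use independence. The third follows in the same way, since $\|\hat S^+\tilde X\|_n^2=\mathrm{tr}\,\hat S^+\le\hat m/\tau_n$. ∎

**Lemma 2.** *(i) $E\bar w\le C\pi_n$, $|c_n-1|\le2\bar w$ and $\beta_n\le2+2n\bar w$.*

*(ii) If $|f(x)-f(t)|\le L$ for all support points with $\|x-t\|\le r$, then $E\|\tilde f-(f-Wf)\|_n^2\le CL^2\pi_n$.*

*(iii) Suppose the support of $T$ is as in (F), or is bi-Lipschitz equivalent to a bounded subset of $\mathbb R^d$. Then $\max_j\sum_iw_{ij}\le C$, $\beta_n\le C$ and $\pi_n\le C/(nr^d)$.*

*Proof.* Condition on $T_1=t$, and put $K_j=K(\|T_j-t\|/r)$ and $d_1=\sum_jK_j$. The mean of $d_1$ is at least $n\kappa(t)$ and its variance is at most $Cn\kappa(t)$. Hence
$$P\{d_1<n\kappa(t)/2\}\le C/(n\kappa(t)). \tag{3}$$
This bounds $Ew_{11}$. The rest of (i) follows from $\sum_jw_{ij}^2\le w_{ii}$.

Next, $\sum_jw_{1j}f(T_j)-Wf(t)=N/d_1$, where $N=\sum_jK_j\{f(T_j)-Wf(t)\}$. The terms with $j\ge2$ are independent and centered, so
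$$E\|N\|^2\le C\|f(t)-Wf(t)\|^2+Cn\,E\big[K_2\|f(T_2)-Wf(t)\|^2\big]. \tag{4}$$
In case (ii), this is at most $CL^2(1+n\kappa(t))$, and $|N/d_1|\le2L$ always. Together with (3) this gives (ii).

For (iii) we use a covering argument in the manner of Stone [20]. Cover the support within distance $r$ of $T_j$ by $C$ sets of diameter $r/2$. The sample points in one set contribute at most $K(0)/K(1/2)$ to $\sum_iw_{ij}$. Schur's test then bounds $\beta_n$. Finally, a partition of the support into $Cr^{-d}$ sets of diameter $r/2$ gives $E[1/\kappa(T)]\le Cr^{-d}$. ∎

**Lemma 3.** *Assume (G). Suppose that $g$ and $h$ are bounded, $\beta_n\le C$ and $\pi_n\to0$. Let $S_n=c_nS+[\tilde h,\tilde h]_n$, and let $v_n$ minimize*
$$c_n\langle Sv,v\rangle+\|\tilde g-\langle v,\tilde h\rangle\|_n^2$$
*over $V$. If $v_n=O_p(1)$ and $\tau_n/\lambda_{\min}(S_n|_V)=o_p(1)$, then $\hat b=b+v_n+o_p(1)$.*

*Proof.* Put $Q=(S_n+\tau_n)^{-1/2}$, and work on the event $c_n\ge1/2$, whose probability tends to one. Then $\mathrm{tr}(QSQ)\le2D_n$ and $\|Q\tilde h\|_n^2\le\dim V$. Lemma 1 gives $\|Q(\hat S-S_n)Q\|^2=O_p(D_n^2/n)$, which is $o_p(1)$ because $D_n\le C/\tau_n$.

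So with probability tending to one, $(\hat S+\tau_n)^{-1}\le2Q^2$. For all $x$ we then have
$$\|(I-\hat P)x\|^2\le4\tau_n\|Qx\|^2,\qquad \|\hat S^+x\|^2\le\frac4{\tau_n}\|Qx\|^2,$$
and also $\hat m\le4\|Q\tilde X\|_n^2=O_p(D_n)$.

Since $S_nv_n=[\tilde h,\tilde g]_n$, equation (2) becomes
$$\hat b-b-v_n=-(I-\hat P)(b+v_n)+\hat S^+x_n+\hat S^+[\tilde X,\tilde\epsilon]_n,$$
where $x_n=[\tilde U,\tilde g]_n-(\hat S-S_n)v_n$. The operator $\tau_nQ^2$ tends to zero in norm on $V$. It tends to zero strongly on $V^\perp$, where $S$ is injective. Hence the first term is $o_p(1)$.

Apply Lemma 1 with the operators $Q$ and $\langle v_n,\cdot\rangle$. This gives $\|Qx_n\|^2=O_p(D_n/n)$. The last two terms therefore have squared norm $O_p(D_n/(n\tau_n))=o_p(1)$. ∎

*Proof of Theorem 1.* **Step 1: an exact identity.** Fix $t$. Let $k(y)=K(\sqrt y/r)$ and $\bar k(y)=\int_y^\infty k$, both evaluated at $y=\|x-t\|^2$. Put $x^s=t+s(x-t)$ and $V_j(x)=\int_0^1Df(x^s)e_j\,ds$. Then
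$$f(x)-f(t)=\sum_j(x_j-t_j)V_j(x),\qquad (x_j-t_j)k=-\tfrac12\partial_j\bar k .$$
Gaussian integration by parts in $x_j$ gives
$$\int(x_j-t_j)V_j\,k\,d\gamma=\frac12\int(\partial_jV_j-\sigma_j^{-2}x_jV_j)\,\bar k\,d\gamma .$$
We may sum over $j$ by dominated convergence, since $u$ is bounded and $\|D^2f[e_j,e_j]\|\le C\sigma_j^2$. The result is
$$Wf(t)-f(t)=\rho(t)\int\!\!\int_0^1\{s\Delta f(x^s)-u(x^s)x\}\,ds\,\bar\nu_t(dx),\qquad \rho(t)=\frac{\int\bar k\,d\gamma}{2\int k\,d\gamma}. \tag{5}$$
Here $\bar\nu_t\propto\bar k\,d\gamma$ is a probability measure on $\{\|x-t\|\le r\}$. The double integral is bounded by $C(1+\|t\|)$ and converges to $\mathcal Lf(t)$. It remains to prove that
$$\sup_t\theta\rho(t)\le C,\qquad \theta\rho(T)\to1\ \text{ in probability}. \tag{6}$$

**Step 2: the function $\Lambda$.** Put $p_j=\lambda\sigma_j^2/(1+\lambda\sigma_j^2)$. Then $\sum p_j\le\lambda\Lambda(\lambda)\le2\sum p_j$ and $-\lambda^2\Lambda'(\lambda)\ge\sum p_j^2$. In particular $\lambda\Lambda(\lambda)\to\infty$, so $\theta r^2\to\infty$.

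Let $J$ be the first index with $\lambda\sigma_J^2<1$. By (C), $\sum p_j\le CJ$, while $\sum p_j^2\ge(J-1)/4$. Hence for large $\lambda$,
$$-\lambda\Lambda'(\lambda)\ge c\Lambda(\lambda). \tag{7}$$

**Step 3: the slope of the small ball function.** Let $F_t(y)=P(\|T-t\|^2\le y)$. Gaussian measures are log-concave, so $\log F_t(y)$ is concave and increasing in $\sqrt y$, and therefore concave in $y$. Denote its right derivative by $\ell_t$. We locate $\ell_t$ by exponential tilting, a standard device for small balls [13, 14]. Randomly centered balls are studied in [8].

Tilt the law of $T$ by $\exp(-\lambda\|T-t\|^2/2)$. The coordinates of $T-t$ become independent normal variables with means $-t_j/(1+\lambda\sigma_j^2)$ and variances $\sigma_j^2/(1+\lambda\sigma_j^2)\le1/\lambda$. So $\|T-t\|^2$ has mean
$$\Lambda_t(\lambda)=\sum_j\left\{\frac{\sigma_j^2}{1+\lambda\sigma_j^2}+\frac{t_j^2}{(1+\lambda\sigma_j^2)^2}\right\}\ge\frac{\Lambda(\lambda)}2$$
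and variance at most $4\Lambda_t(\lambda)/\lambda$.

Adding an independent exponential variable of mean $2/\lambda$ produces a log-concave density proportional to $e^{-\lambda y/2}F_t(y)$. Let $y_t(\lambda)$ be a mode. Then $\ell_t\ge\lambda/2$ to the left of $y_t(\lambda)$, and $\ell_t\le\lambda/2$ to its right.

A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean [11]. Hence $y_t(\lambda)/\Lambda_t(\lambda)\to1$ as $\lambda\to\infty$, uniformly in $t$. Under $\gamma$, the variable $\Lambda_T(\lambda)$ has mean $\Lambda(\lambda)$ and variance at most $2\Lambda(\lambda)/\lambda$. So $y_T(\lambda)/\Lambda(\lambda)\to1$ in probability.

**Step 4: proof of (6).** Let $\bar F_t(z)=\int_0^zF_t$. By Fubini's theorem, $2\rho(t)$ is the average of $\bar F_t(z)/F_t(z)$ over $(0,r^2]$ with weight $F_t(z)\,(-dk(z))$.

By (7), there is a constant $C_0$ with $\Lambda(\theta/C_0)\ge4r^2$. For small $r$ it follows that $y_t(\theta/C_0)>r^2$ for all $t$. Then $\bar F_t/F_t\le2C_0/\theta$ on $(0,r^2]$, which proves the first claim.

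Fix $\varepsilon\in(0,1)$. By (7) and Step 3, there is $\delta>0$ such that, with probability tending to one,
$$\ell_T\ge(1-\varepsilon)\theta/2\ \text{ on }(0,r^2],\qquad \ell_T\le(1+\varepsilon)\theta/2\ \text{ on }[(1-3\delta)r^2,r^2].$$
On this event $\theta\bar F_T/F_T\le2/(1-\varepsilon)$ on $(0,r^2]$. Since $\theta r^2\to\infty$, we also have $\theta\bar F_T/F_T\ge(2-o(1))/(1+\varepsilon)$ on $[(1-2\delta)r^2,r^2]$. The relative weight of the remaining $z$ is at most
$$\frac{K(0)\,F_T((1-2\delta)r^2)}{K(\sqrt{1-\delta})\,F_T((1-\delta)r^2)}\le C_\delta\, e^{-(1-\varepsilon)\delta\theta r^2/2}\to0 .$$
Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 2.* **Step 1: linear functionals.** Put $\zeta_j=\theta(W\xi_j-\xi_j)$. Under either $k\,d\gamma$ or $\bar k\,d\gamma$, the conditional density of $x_j$ given the other coordinates is a product of two symmetric unimodal functions, centered at $0$ and at $t_j$. Reflection about each center shows that its mean lies between them. With (5), (6) and Theorem 1, this yields
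$$|W\xi_j|\le|\xi_j|,\qquad |\zeta_j|\le\min(\theta,C\sigma_j^{-2})|\xi_j|,\qquad \zeta_j\to-\sigma_j^{-2}\xi_j\ \text{ in }L^2(\gamma). \tag{8}$$
By symmetry, $W\xi_j$ and $\zeta_j$ are odd in $t_j$ and even in every other coordinate. In particular, the $\zeta_j$ are orthogonal.

For fixed $t$, the smoother integrates against a bounded density with respect to $\gamma$. It may therefore be applied to $h$ term by term. Define $y_n=\theta(Wg-g)$ and
$$A_nv=\theta(W-I)\langle v,h\rangle=\sum_j\langle v,z_j\rangle\zeta_j+\langle v,\theta(W\eta-\eta)\rangle .$$

**Step 2: sampling errors are negligible.** Let $B=\{\|t\|\le r/4\}$, and let $\mathcal K$ be the unit ball of the Cameron–Martin space. Borell's inequality states that $\gamma(B+a\mathcal K)\ge\Phi(\Phi^{-1}(\gamma(B))+a)$, where $\Phi$ is the normal distribution function. The Cameron–Martin formula gives $\gamma(B+x)\ge e^{-a^2/2}\gamma(B)$ for $x\in a\mathcal K$. Taking $a=\frac12\sqrt{\log n}$ and using (E), we obtain for large $n$
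$$P\{\kappa(T)<n^{-1/4}\}\le n^{-1/16}.$$
By Lemma 2(i), $c_n-1$ and $\beta_n/n$ are $O_p(n^{-1/16})$.

Let $f=(g,h)$. Since $\|f(T)\|$ has Gaussian tails, $E\max_i\|f(T_i)\|^4\le C\log^2n$. Moreover $E\|Wf(T)\|^4\le C$. This is clear for the Lipschitz functions $g$ and $\eta$. For the linear part, condition on all the $|\xi_j|$ and average over their signs. By Step 1 the result is at most $3E(\sum\xi_j^2\|z_j\|^2)^2<\infty$.

Consider the event $\{\kappa(T_1)\ge n^{-1/4},\ d_1\ge n\kappa(T_1)/2\}$. The last expectation in (4) is at most $K(0)E\|f(T)\|^2$, because $Wf(t)$ is the weighted mean. So this event contributes $O(n^{-1/2})$ to $E\|N/d_1\|^2$. By (3), its complement has probability $O(n^{-1/16})$. The Cauchy–Schwarz inequality and the fourth moment bounds now give
$$E\|\tilde f-(f-Wf)\|_n^2=O(n^{-c}).$$
By Chebyshev's inequality, $[\tilde f,\tilde f]_n=E[(f-Wf)\otimes(f-Wf)]+O_p(n^{-c})$.

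For every $l$ we have $P(\|T\|\le r)\le C_lr^l$, so (E) implies $1/r=n^{o(1)}$. By (7), $r^2\le C\theta^{-c}$, and thus $\theta=n^{o(1)}$. Lemma 1 with $Q_1=Q_2=I$ then gives, in norm,
$$\theta^2\hat S=\theta^2S+A_n^*A_n+o_p(1),\qquad \theta^2[\tilde X,\tilde g]_n=A_n^*y_n+o_p(1). \tag{9}$$
Since $\hat m\le\mathrm{tr}\,\hat S/\tau_n=O_p(\theta^2)$, the last term of (2) is $o_p(1)$. The only property of $g$ used in this step is that it is Lipschitz.

**Step 3: convergence of the criteria.** Let $\Psi_n(v)=\theta^2\langle Sv,v\rangle+\|y_n-A_nv\|^2$. Let $\Psi(v)=\|\mathcal Lg-Av\|^2$ on $\mathcal N_2$, and $\Psi=\infty$ elsewhere. We check convergence in the sense of Mosco [15]. If $v\in\mathcal N_2$, then $\Psi_n(v)\to\Psi(v)$ by Theorem 1, (8) and orthogonality.

Now suppose that, along a subsequence, $v_n\to v$ weakly and $\Psi_n(v_n)$ is bounded. Then $Sv=0$. Also $\langle v_n,\theta(W\eta-\eta)\rangle\to\langle v,\mathcal L\eta\rangle$ in $L^2(\gamma)$, so $\sum_j\langle v_n,z_j\rangle^2\|\zeta_j\|^2$ is bounded. Fatou's lemma and (8) give $v\in\mathcal N_2$.

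A function of $\xi_1,\dots,\xi_J$ is orthogonal to $\zeta_j$ for every $j>J$. Such functions are dense in $L^2(\gamma)$, so $A_nv_n\to Av$ weakly. Hence $\liminf\Psi_n(v_n)\ge\Psi(v)$.

Fix $x\in H$. The minimizers of $\Psi_n(v)+\|v-x\|^2$ are bounded. By the two properties just proved, they converge weakly to the unique minimizer of $\Psi(v)+\|v-x\|^2$, and their distances to $x$ converge to its distance. So they converge strongly.

These minimizers are $R_nx+R_nA_n^*y_n$, where $R_n=(I+\theta^2S+A_n^*A_n)^{-1}$. Their limit is $Rx+v_0$. Here $R$ equals $(I+G)^{-1}$ on $\overline{\mathcal N_2}$ and zero on $\mathcal N_2^\perp$, and $v_0\in\mathcal N_2$ satisfies
$$\langle Av_0,Av\rangle+\langle v_0,v\rangle=\langle\mathcal Lg,Av\rangle\quad\text{for all }v\in\mathcal N_2. \tag{10}$$
Thus $R_n\to R$ strongly and $R_nA_n^*y_n\to v_0$.

**Step 4: the limit.** Put $\hat R=(I+\theta^2\hat S)^{-1}$, $\chi(x)=1\{x<1/(1+\tau)\}$ and $\varphi(x)=\chi(x)/(1-x)$, with $\varphi(1)=0$. Equation (2) reads
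$$\hat b=\chi(\hat R)b+\varphi(\hat R)\,\hat R\,\theta^2[\tilde X,\tilde g]_n+o_p(1).$$
By (9) and Step 3, every subsequence has a further subsequence along which, almost surely, $\hat R\to R$ strongly and $\hat R\,\theta^2[\tilde X,\tilde g]_n\to v_0$.

Strong convergence of self-adjoint contractions is preserved by bounded piecewise continuous functions whose jumps are not at eigenvalues of the limit [16, Theorems VIII.20 and VIII.24]. Therefore $\hat b\to\chi(R)b+\varphi(R)v_0$ in probability. Here $\chi(R)=I-\Pi_\tau$ and $\varphi(R)v_0=(I+G^{-1})(I-\Pi_\tau)v_0$. By (10), the latter vector solves the normal equations that define $v_\tau$.

If $\mathcal N_2=\{0\}$, the limit is $b$. Suppose instead that $\mathcal N_2\ne\{0\}$. If $\Pi_\tau\ne0$, consistency fails for $g=0$ and any nonzero $b$ in the range of $\Pi_\tau$. If $\Pi_\tau=0$, choose a nonzero $v\in\mathcal N_2$, so that $Av\ne0$. Take the smooth function $g=\langle v,\eta\rangle+\sum_{j\le J}\langle v,z_j\rangle\xi_j$. For large $J$ we have $\langle\mathcal Lg,Av\rangle\neq0$, and hence $v_\tau\ne0$. ∎

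*Proof of Proposition 2.* For indices $j_1<j_2<\cdots$, put $\alpha_k=\sigma_{j_k}$ for odd $k$ and $\alpha_k=\sigma_{j_k}/k$ for even $k$. Let $X=\sum_k\alpha_k\xi_{j_k}(T)$ and $g=\sum_{k\text{ even}}\alpha_k\xi_{j_k}$. Then $\mathcal N_1=\{0\}$, and $g$ is a bounded linear functional.

Write $E_k=\alpha_k^2\sigma_{j_k}^{-4}$. Starting from a small $r_{(0)}$, choose indices and bandwidths alternately. First take $j_k$ so large that $E_k\ge k(1+\sum_{l<k}E_l)$ and $\alpha_k\theta(r_{(k-1)})\le2^{-k}$. Then take $r_{(k)}<r_{(k-1)}/2$ so small that $\alpha_k^2\|\zeta_{j_k}\|^2\ge E_k/2$ at that bandwidth.

By (8), at bandwidth $r_{(k)}$ the other terms of $\sum_l\alpha_l^2\|\zeta_{j_l}\|^2$ total $O(E_k/k)$. Let $r_n$ run through the $r_{(k)}$ with $k$ even, slowly enough for (E). By (9), $\theta^2\hat S\to\infty$ and $[\tilde X,\tilde g]_n/\hat S\to1$ in probability. Now apply (2). ∎

*Proof of Theorem 3.* We first show that there is $c_K>0$ such that, for every $f\in C^2(M)$,
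$$\delta_n^{-1}\|\tilde f\|_n^2\to c_K\mathcal E(f)\quad\text{in probability}. \tag{11}$$
The pointwise expansions below are familiar from graph Laplacians [2, 6, 18]. In all three regimes, $r^{2-d}/n=O(\delta_n)$.

Suppose $t$ is farther than $2r$ from the boundary. In normal coordinates $y$, the distance in $H$ is $|y|(1+O(|y|^2))$ and the volume element is $1+O(|y|^2)$. Since $K$ is monotone, dropping both corrections changes $Wf(t)-f(t)$ by $O(r^3)$. Taylor's formula then gives, uniformly,
$$Wf-f=cr^2(\Delta_Mf+2\langle\nabla\log p,\nabla f\rangle)+o(r^2).$$
At distance $zr$ from a boundary point along the normal, $(Wf-f)/r$ is bounded and tends to $\psi(z)\partial_\nu f$. Here $\psi(z)$ is the mean of $y_1$ under the weight $K(|y|)1\{y_1>-z\}$. It is positive for $z<1$ and zero for $z\ge1$. So $r^{-(k+2)}E(Wf-f)^2$ converges to a fixed positive multiple of the energy in row $k$ of the table.

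In the notation of Lemma 2,
$$\tilde f_1=-\frac{(n-1)\kappa(T_1)}{d_1}\,L,\qquad L=\frac{\sum_{j\ge2}K_j\{f(T_j)-f(T_1)\}}{(n-1)\kappa(T_1)} .$$
Since $\kappa\ge cr^d$, Bernstein's inequality shows that the first ratio lies in any fixed neighborhood of $1$, outside an event of probability smaller than every power of $1/n$. Both $L$ and $\tilde f_1$ are $O(n)$. Hence $E\tilde f_1^2=(1+o(1))EL^2+o(\delta_n)$. Adding the squared conditional mean and the conditional variance of $L$ gives
$$EL^2=(1+o(1))E(Wf-f)^2+\frac{r^{2-d}}n\left\{\frac{\int y_1^2K(|y|)^2dy}{(\int K(|y|)\,dy)^2}\int_M\|\nabla f\|^2+o(1)\right\}.$$
So the expectation of the left side of (11) has the stated limit.

Deleting observation $j$ changes each other $\tilde f_i$ by at most $Crw_{ij}$, and $|\tilde f_j|\le Cr$. It therefore changes $\sum_i\tilde f_i^2$ by at most
$$Cr\Big\{|\tilde f_j|+\sum_iw_{ij}(|\tilde f_i|+rw_{ii})\Big\}.$$
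The column sums of $\hat W$ are bounded by Lemma 2(iii). The Efron–Stein and Cauchy–Schwarz inequalities now give
$$\mathrm{Var}\,\|\tilde f\|_n^2\le Cr^2(E\tilde f_1^2+r^2E\bar w)/n\le Cr^d\delta_n^2,$$
which proves (11).

By polarization, $S_n|_V\ge c\delta_n$ with probability tending to one, because the form $\langle Sv,v\rangle+\mathcal E(\langle v,h\rangle)$ is positive definite on $V$. It follows that $v_n=O_p(1)$. Comparison with $v=0$ gives $\langle Sv_n,v_n\rangle=O_p(\delta_n)$. The normal equations for $v_n$, tested against $\ker S$ and divided by $\delta_n$, then give $v_n\to v^*$. Lemma 3 finishes the proof. ∎

*Proof of Theorem 4.* Here $h(T)=2\sqrt3(a_1-\frac12)\phi_1+\sqrt3(a_2-\frac12)\phi_2$ and $D_n\asymp\tau_n^{-1/2}$. So (G) holds with $V=\ker S$, and $nr^{7/2}\to\infty$.

**Step 1: coordinates.** Put $u=\omega^3$ and $\alpha=a_1-\pi+\omega$. Then $T=\iota(u,\alpha,a_2)$, where
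$$\iota(u,\alpha,a_2)(s)=\sin(u^{1/3}s)-u^{1/3}s+\alpha s+a_2 .$$
The derivative $\partial_u\iota=-s^3/6+u^{2/3}s^5/72-\cdots$ is Hölder of order $2/3$ in $u$, uniformly in $s$. It is never affine in $s$, so $D\iota$ is injective. The map $\iota$ is injective because $u=-T'''(0)$. Hence $\iota$ is bi-Lipschitz on compact boxes in $\{u\ge0\}$, and Lemma 2(iii) applies with $d=3$.

On the support, $a_2$ and $g$ are Lipschitz functions of $T$, and $a_1$ is Hölder of order $1/3$. The density of $(u,\alpha,a_2)$ there is $u^{-2/3}/(6\pi)$.

Write $u=rz$. The law of $(z,a_1,a_2)$ is $r^{1/3}/(6\pi)$ times the measure $\mu=z^{-2/3}dz\,da_1da_2$, restricted to $z\le8\pi^3/r$. Define
$$B_1=\frac{a_1-Wa_1}{r^{1/3}},\qquad B_2=\frac{a_2-Wa_2}r,\qquad B_3=\frac{g-Wg}r,$$
extended by zero for larger $z$. These functions are uniformly bounded.

**Step 2: pointwise limits.** Fix $z>0$ and $a=(a_1,a_2)\in(0,1)^2$. As $r\to0$, the base curve $t$ tends to the line $(a_1-\pi)s+a_2$, which changes sign at $s_0=a_2/(\pi-a_1)$. The constraints $0\le a_j\le1$ are eventually inactive on its neighbors.

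The polynomial $q$ is $s^3$ minus its projection on the affine functions. A neighbor with $u=rz'$ therefore differs from $t$ by $r\{-(z'-z)q/6+l+o(1)\}$, with $l$ affine and orthogonal to $q$. The limiting weight of $(z',l)$ is
$$K\Big(\sqrt{(z'-z)^2\|q\|^2/36+\|l\|^2}\Big)\,z'^{-2/3}\,1\{z'>0\}\,dz'\,dl,$$
which is even in $l$. Let $\psi_1(z)$ and $\psi_2(z)$ be the means of $z'^{1/3}-z^{1/3}$ and $z'-z$ under this weight.

For $\|x\|_\infty\le Cr$ we have
$$g(t+x)-g(t)=\int_0^1\mathrm{sgn}(t(s))\,x(s)(1-\cos\pi s)\,ds+O(rL_t), \tag{12}$$
where $L_t$ is the length of $\{s:|t(s)|\le Cr\}$. Since $a_2=t(0)$, it follows that
$$B_1\to\psi_1,\qquad B_2\to\tfrac16q(0)\psi_2,\qquad B_3\to\tfrac16J(a)\psi_2, \tag{13}$$
where $J(a)=2F(s_0)-F(1)$.

**Step 3: (13) holds in $L^2(\mu)$.** Bounded convergence handles $z\le z_0$. Let $z>z_0$, with $z_0$ large. Among neighbors, $a_1$ varies by at most $Cr^{1/3}z^{-2/3}$. So $|B_1|\le Cz^{-2/3}$, which is square integrable on this region.

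The coordinate ball of radius $Cr$ can leave the support only in three cases: $a_1$ is within $Cr^{1/3}z^{-2/3}$ of $\{0,1\}$, $a_2$ is within $Cr$ of $\{0,1\}$, or $z$ is within $C$ of $8\pi^3/r$. These points have $\mu$-measure $O(r^{1/3})$.

At any other point, freeze the density and linearize $\iota$. This makes the smoothing weight even, with relative $L^1$ error $O(z^{-1}+r^{2/3})$, as $K$ is monotone. Linear terms then cancel, and (12) gives
$$|B_2|+|B_3|\le C(z^{-1}+r^{2/3}+L_t).$$
By Fubini's theorem, $\int L_t^2\,da_2\le\int L_t\,da_2\le Cr$. The support has $\mu$-measure $O(r^{-1/3})$. Therefore $\int_{z>z_0}(B_2^2+B_3^2)\,d\mu\le Cz_0^{-5/3}+o(1)$, which proves the claim.

**Step 4: regression.** Consider the three variables $\tilde a_1/r^{1/2}$, $\tilde a_2/r^{7/6}$ and $\tilde g/r^{7/6}$. By Lemma 2(ii), they differ from the $r^{-1/6}B_j$ by $O(1/(nr^{10/3}))=o(1)$ in mean square. The sample averages of $r^{-1/3}B_jB_l$ have variance $O(1/(nr^{1/3}))$. So the empirical Gram matrix of the three variables converges to $1/(6\pi)$ times the Gram matrix in $L^2(\mu)$ of the limits in (13).

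As $z\to\infty$, Taylor's formula gives $\psi_1(z)\sim-\frac13m_2z^{-5/3}$ and $\psi_2(z)\sim-\frac23m_2z^{-1}$. Here $m_2>0$ is the second moment of $z'-z$ under the kernel factor alone. Thus $\psi_1$ and $\psi_2$ are linearly independent, and $S_n|_V\ge cr^{7/3}$ with probability tending to one.

The function $(J-EJ)\psi_2$ is orthogonal to both $\psi_1$ and $\psi_2$. Hence the least squares coefficients of $\tilde g$ on $(\tilde a_1,\tilde a_2)$ converge to $(0,EJ/q(0))=(0,5EJ)$. Lemma 3 now gives $\hat b\to b+(5EJ/\sqrt3)\phi_2$.

**Step 5: the constant.** Integration by parts gives $-F(1)=6(10-\pi^2)/(5\pi^4)$, which yields the formula for $c_*$. Its first term is $0.004637\ldots$ For the second term, use
$$Es_0^k=\frac{(\pi-1)^{1-k}-\pi^{1-k}}{k^2-1},\qquad k\ge2 .$$
Three terms of the series for $1-\cos\pi s$ give $EF(s_0)\approx1.345\times10^{-4}$. Since $s_0<\frac12$ and $|q|\le\frac15$ on $[0,\frac12]$, the truncation error is at most $\pi^8Es_0^9/(45\cdot8!)<2\times10^{-7}$. Hence $0.00541<c_*<0.00542$. ∎
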